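# Local single module identifiability up to finitely many parameters in linear dynamic networks with hidden noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially measured dynamic network, the noise can always be replaced by an equivalent noise that enters at the measured signals. This replacement forgets where the noise originates. We ask how much excitation the original noise provides for a single module, when the competing models are stable and rational but of any order. The answer is given by a mirrored network, in which every sensor acts as an excitation signal that reaches the noise sources through a known, reversed copy of the network.

For any topology and any pattern of excitation and measurement, and for almost all true models, the linearized data leave only finitely many parameters of the module undetermined if and only if the module passes a rank test in the mirrored network. If it passes, the data also bound its order in all equivalent models near the true one. Suppose further that all nonzero transfer functions are unknown, that the output of the module has a noise source of its own, and that this output and its internal in-neighbors are measured. Then such a bound exists if and only if one condition on vertex disjoint paths holds, and the minimum number of excitation signals that must be added to obtain it is a difference of two maximum flows. The remaining parameters cannot be ruled out in general: in a three-node network, a winding number makes the module locally identifiable on one open set of models and unidentifiable on another.

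## I. Introduction

Networks of transfer functions describe interconnected systems by a graph, whose vertices are signals and whose edges are dynamic systems called modules [2]. In a large system only a few signals can be measured and even fewer can be excited. Disturbances act everywhere, so it is useful to know when they can take over the role of an actuator.

Network identifiability addresses this independently of the estimation method. Path-based conditions are available when all signals are measured [3], [5] or all are excited [4]. With partial excitation and measurement, local identifiability from the measured excitations can be decided by algebraic tests [6], [7], although it does not imply global identifiability [8].

Shi, Cheng and Van den Hof [1] brought noise into the partial setting. They show that every network is equivalent to one with the same modules whose noise enters only at the measured signals, and they use this relocated noise as excitation. The equivalence holds model by model, but it does not preserve prior knowledge about where the noise enters. For example, the relocated noise can never tell more about the modules than exciting all measured signals would. Example 1 below shows that the original noise can.

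Other work keeps the noise structure. Signal selection rules for consistent estimation are given in [9], [10]. For static models with latent variables, half-trek criteria give sufficient conditions [11]–[13], and the criterion of [12] has been transferred to spectra in [14]. Knowledge of the lag structure of an autoregressive model is exploited in [15]. These results conclude that a module is unique, but they are inconclusive when their conditions fail. Closest to our approach are Anderson [16] and Green and Anderson [17]. They showed that causality reduces the solutions of a dynamic errors-in-variables problem to a family with finitely many parameters.

In this paper we ask *in which networks the data determine a module up to finitely many parameters*. The conclusion is local and weaker than uniqueness, but it admits conditions that are both necessary and sufficient. The idea is that each unknown transfer function occurs twice in the noise spectrum, once at $z$ and once at $1/z$. The second copy is analytic in the unit disc, which is where the poles of the module lie. For the purpose of counting these poles, it can be treated as known.

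The doubled graph that results is the one used for trek separation in [18], and treating a conjugate as a separate variable is familiar from the reflection principle in complex analysis [19]. The contribution here is that the reversed half of the graph may be given independent and *known* weights.

Section III develops this reduction for arbitrary networks. Sections IV and V derive a necessary and a sufficient graphical condition. They coincide when the output of the module has a private noise source and is measured together with its internal in-neighbors. Section VI examines the remaining parameters, and Section VII allocates a minimum number of actuators. The proofs are given in the appendix.

## II. Preliminaries and problem formulation

### A. Dynamic networks

Consider the network

$$
w(t)=G(q)w(t)+Rr(t)+H(q)e(t),\qquad w_{\mathcal C}(t)=Cw(t).
$$

The internal signals in $w$ form the set $\mathcal W$, and $C$ selects the subset $\mathcal C$ of $c$ measured ones. The matrix $R$ consists of columns of an identity matrix, and $r$ is measured. The vector $e$ is unmeasured white noise with identity covariance, uncorrelated with $r$. Its components, the *noise sources*, form the set $\mathcal S$. There may be any number of them, and each may enter at several measured or unmeasured signals.

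**Assumption 1.** The matrices $G$, $H$ and $T=(I-G)^{-1}$ are real rational, proper and stable, and $G$ has zero diagonal.

Write $f^*(z)=f(1/z)^\top$. As in [1], the data are

$$
P=CTR\qquad\text{and}\qquad \Phi=FF^*,\quad\text{where } F=CTH .
$$

No rank condition on $\Phi$ and no minimum phase condition is imposed.

### B. Model sets and identifiability

We fix $R$ and $C$, and we declare each entry of $G$ and $H$ either known (possibly zero) or unknown. An unknown entry may be required to be strictly proper. A *model* $M$ is a choice $x_M(z)$ of the $m$ unknown entries, of any orders, that satisfies these requirements and Assumption 1. Two models are *equivalent* if they have the same $(P,\Phi)$. The target module $G_{ji}$ is one of the unknown entries.

The true model $M_0$ belongs to a parameterized set in which each unknown entry has the form

$$
z^{-\ell}\,\frac{\beta_0+\beta_1z^{-1}+\dots+\beta_{n_b}z^{-n_b}}{1+\alpha_1z^{-1}+\dots+\alpha_{n_a}z^{-n_a}},\qquad n_b\ge1,\ n_a\ge 0. \tag{1}
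$$

Here $\ell=1$ if strict properness is required and $\ell=0$ otherwise. Each entry has its own orders and independent coefficients. The coefficients range over a nonempty open set $\Theta$ on which Assumption 1 holds, and *generically* means for almost all points of $\Theta$. We write $n$ for the McMillan degree of $[P\ \ F]$ at $M_0$.

A radius $\rho\in(0,1)$ is *admissible* if all poles of $G$, $H$ and $T$ at $M_0$ lie in $|z|<\rho$. Define

$$
\|M-M_0\|_\rho=\sup_{|z|\ge\rho}\|x_M(z)-x_{M_0}(z)\| .
$$

Every ball in this norm contains models of arbitrarily high order. As $\|M-M_0\|_\rho\to0$, the matrix $T$ converges uniformly on $|z|\ge\rho$, by the Neumann series.

**Definition 1.** The module $G_{ji}$ is *essentially identifiable* at $M_0$ if, for every admissible $\rho$, there are $\varepsilon>0$ and $N$ such that $\deg G_{ji}\le N$ in every model $M$ that is equivalent to $M_0$ and satisfies $\|M-M_0\|_\rho<\varepsilon$. It is *locally identifiable* if $\varepsilon$ can be chosen such that all these models have the same $G_{ji}$.

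The degree bound means that only finitely many numbers are missing. For instance, the first $2N+1$ impulse response coefficients then determine the module.

We also use a linearized count. Consider all stable rational perturbations $\delta x$ of $x_{M_0}$, with the required properness, along which the derivative of $(P,\Phi)$ vanishes. Let $\nu$ be the dimension of the real vector space formed by their components $\delta G_{ji}$.

### C. Problem formulation

We seek conditions on the network under which, generically, $G_{ji}$ is essentially identifiable and $\nu$ is finite. We also seek the smallest number of extra excitation signals that achieves essential identifiability.

### D. Notations and definitions

The graph $\mathcal G$ has a vertex for each component of $w$, $r$ and $e$, and an edge for each entry of $G$, $R$ and $H$ that is not fixed to zero. The set $\mathcal N_j$ contains the in-neighbors of $w_j$ in $\mathcal W\cup\mathcal S$, so it includes noise sources. A noise source is *private* to $w_j$ if $w_j$ is its only out-neighbor. The $j$th unit column vector is $\mathbf 1_j$.

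The maximum number of vertex disjoint paths from $\mathcal V_1$ to $\mathcal V_2$ is denoted by $b_{\mathcal V_1\to\mathcal V_2}$, where a single vertex counts as a path. By Menger's theorem it equals the minimum size of a *disconnecting set*, which is a vertex set that meets all paths from $\mathcal V_1$ to $\mathcal V_2$.

**Lemma 1** ([20], [4]). Let $A$ be the weighted adjacency matrix of a directed graph, where the weights $A_{vu}$ of the edges $u\to v$ are independent indeterminates. The submatrix of $(I-A)^{-1}$ with rows $\mathcal V_2$ and columns $\mathcal V_1$ has rank $b_{\mathcal V_1\to\mathcal V_2}$.

## III. Mirrored network for noise excitation

### A. The mirrored network

Replace the unknown entries by indeterminates $x$, and let $y$ be a second, independent vector of indeterminates. The *mirrored graph* $\hat{\mathcal G}$ consists of $\mathcal G$ together with

- a new vertex $w_l'$ for each internal signal $w_l$;
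- an edge $w_k'\to w_l'$ for each edge $w_l\to w_k$;
- an edge $w_l'\to e_k$ for each edge $e_k\to w_l$.

A new edge carries the component of $y$ that corresponds to the original edge. If the original entry is known, the new edge carries that entry evaluated at $1/z$. The *sources* of $\hat{\mathcal G}$ are

$$
\hat{\mathcal X}=\{r_k\}_k\cup\{w_l' : w_l\in\mathcal C\}.
$$

Thus every sensor contributes one source.

Let $\hat T=(I-\hat A)^{-1}$, where $\hat A$ is the weighted adjacency matrix of $\hat{\mathcal G}$. The mappings from the sources to the noise vertices and to the measured signals are

$$
\hat T_{\mathcal S\hat{\mathcal X}}=\begin{bmatrix}0& F(1/z,y)^\top\end{bmatrix},\qquad
\Psi:=\hat T_{\mathcal C\hat{\mathcal X}}=\begin{bmatrix}P(z,x)& F(z,x)F(1/z,y)^\top\end{bmatrix}. \tag{2}
$$

Substituting $x=x_M(z)$ and $y=x_M(1/z)$ turns $\Psi$ into the data $[P\ \ \Phi]$ of $M$.

**Definition 2.** Let $J=\partial\operatorname{vec}\Psi/\partial x$, and let $x_{ji}$ be the indeterminate of $G_{ji}$. The module passes the *mirror test* if $\partial x_{ji}/\partial x$ lies in the row space of $J$ over $\mathbb R(z,x,y)$.

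This is the rank test of [6], applied to a noise-free network in which all mirrored edges are known. It can be evaluated by comparing two ranks at a random point.

### B. Reduction to a noise-free problem

**Theorem 1.** Consider any graph, any pattern of excitation and measurement, and any set of known entries.

1. If $G_{ji}$ passes the mirror test, then generically it is essentially identifiable and $\nu\le nc+c(c-1)/2$.
2. If $G_{ji}$ fails the mirror test, then generically $\nu=\infty$.

Theorem 1 plays the role of [1, Proposition 1] for the original noise model. The following example shows what is gained by keeping that model.

**Example 1.** Take the edges $w_1\to w_2\to w_3$ and $w_1\to w_3$ of [1, Example 1], and add $w_2\to w_4$. All modules are unknown and strictly proper, and $H$ is an unknown diagonal $4\times 4$ matrix. The signals $w_1,w_3,w_4$ are measured and excited, while $w_2$ is neither. Then $P=T_{\mathcal{CC}}$ has two nontrivial entries,

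$$
T_{31}=G_{31}+G_{32}G_{21},\qquad T_{41}=G_{42}G_{21}.
$$

If the noise is relocated to the measured signals and parameterized independently of $G$, the data depend on $G$ only through $T_{\mathcal{CC}}$. Any change $\Delta$ of $G_{32}$ is then compensated by the change $-\Delta G_{21}$ of $G_{31}$. This leaves an arbitrary transfer function free, whatever is known about the relocated noise.

In the mirrored network, $T_{\mathcal{CC}}(x)^{-1}F(x)F(y)^\top T_{\mathcal{CC}}(y)^{-\top}$ contains the entries

$$
(G_{32}H_{22})(x)\,(G_{42}H_{22})(y)\qquad\text{and}\qquad (G_{42}H_{22})(x)\,(G_{32}H_{22})(y).
$$

For known $y$ they give $G_{32}/G_{42}$, and hence $G_{31}=T_{31}-(G_{32}/G_{42})T_{41}$. So $G_{31}$ passes the mirror test and is generically essentially identifiable.

One parameter does remain, namely the scale ambiguity familiar from [16]. For $\lambda$ near $1$, add $(1-\lambda^2)G_{32}G_{21}$ to $G_{31}$, then multiply $G_{21}$ and $G_{32}$ by $\lambda$ and divide $G_{42}$ by $\lambda$. If $H_{33}$ and $H_{44}$ have no zeros on the unit circle, Lemma 3 in the appendix adjusts them so that the data are unchanged.

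## IV. Necessary graphical condition

The graphical results use the following assumption.

**Assumption 2.** All known entries of $G$ and $H$ are zero.

From now on, paths are counted in $\hat{\mathcal G}$. The central condition is

$$
b_{\hat{\mathcal X}\to\mathcal N_j}=1+b_{\hat{\mathcal X}\to\mathcal N_j\setminus\{w_i\}}. \tag{3}
$$

It has the form of the first condition in [1, Lemma 1], with two changes. The mirrored sensors are among the sources, and the noise sources that enter $w_j$ are among the targets.

**Theorem 2.** Let Assumption 2 hold, let $w_j$ have a private noise source, and suppose that (3) fails. Then generically there is a nonzero polynomial $g$ in $z^{-1}$ with the following property. For every polynomial $f$ in $z^{-1}$ and all sufficiently small $\epsilon$, some model $M_\epsilon$ equivalent to $M_0$ has the module $G_{ji}+\epsilon fg$. Moreover, $\|M_\epsilon-M_0\|_\rho\to0$ as $\epsilon\to0$, for every admissible $\rho$. In particular, $G_{ji}$ is not essentially identifiable.

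The theorem places no restriction on the measured signals, and the models it produces are exactly equivalent to $M_0$.

## V. Sufficient conditions: measured input and output

By (2), the response of a noise vertex to the sources depends only on the mirrored edges. Noise vertices can therefore be used as if they were measured. This gives the following counterpart of [1, Proposition 2], with an explicit bound on the order.

**Theorem 3.** Let Assumption 2 hold and let $w_i,w_j\in\mathcal C$. Suppose that some $\bar{\mathcal X}\subseteq\hat{\mathcal X}$ and $\bar{\mathcal C}\subseteq(\mathcal C\setminus\{w_i\})\cup\mathcal S$ satisfy

1. $b_{\bar{\mathcal X}\to\bar{\mathcal C}\cup\{w_i\}}=b_{\bar{\mathcal X}\to\bar{\mathcal C}}+1$;
2. $b_{\bar{\mathcal X}\to\bar{\mathcal C}\cup(\mathcal N_j\setminus\{w_i\})}=b_{\bar{\mathcal X}\to\bar{\mathcal C}}$.

Then generically $G_{ji}$ is essentially identifiable, with $N=2n$.

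If the internal in-neighbors of $w_j$ are measured, we may take $\bar{\mathcal X}=\hat{\mathcal X}$ and $\bar{\mathcal C}=\mathcal N_j\setminus\{w_i\}$. The second condition is then trivial and the first is (3). Together with Theorem 2, this proves an exact characterization.

**Corollary 1.** Let Assumption 2 hold. Suppose that $w_j$ has a private noise source, and that $w_j$ and its internal in-neighbors are measured.

- If (3) holds, then generically all equivalent models sufficiently near $M_0$ satisfy $\deg G_{ji}\le2n$.
- If (3) fails, then generically every neighborhood of $M_0$ contains equivalent models in which $\deg G_{ji}$ is arbitrarily large.

The rest of the network may contain unmeasured signals, loops and shared noise sources in any arrangement. Checking (3) takes two maximum flow computations.

**Example 2.** Consider $G_{21}$ in the loop $w_1\to w_2\to w_3\to w_1$, with one further edge $w_3\to w_4$ and no excitation signal. Each $w_l$ has a private source $e_l$, and a common source $e_0$ enters all four signals. Every pair of disturbances is thus correlated, and $\mathcal N_2=\{w_1,e_2,e_0\}$.

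For $\mathcal C=\{w_1,w_2\}$ there are two sources. Both can be linked to $\{e_2,e_0\}$, so (3) fails. If $w_4$ is measured too, the paths

$$
w_2'\to e_2,\qquad w_4'\to e_0,\qquad w_1'\to e_1\to w_1
$$

establish (3). One extra sensor reduces the ambiguity from an arbitrary function to finitely many parameters, while $w_3$ stays unmeasured.

## VI. The remaining parameters

Without noise, local identifiability holds for almost all models or for almost none [6]. With noise this dichotomy can fail, even under the conditions of Corollary 1.

Consider three measured signals and no excitation signal. The only modules are $G_{13}$ and $G_{23}$, and both are strictly proper. Each $w_l$ has a private source $e_l$. In addition, $e_4$ enters $w_1$ and $w_3$, and $e_5$ enters $w_2$ and $w_3$. All these entries are unknown, and the noise filters are proper. Condition (3) holds for $G_{13}$ through the paths $w_1'\to e_1$, $w_3'\to e_4$ and $w_2'\to e_5\to w_3$.

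**Proposition 1.** In this network, suppose that no noise filter of $M_0$ vanishes on the unit circle. Let $\sigma_{ab}$ be the number of zeros of $H_{ab}$ in $|z|>1$, including infinity, and put

$$
\kappa=\sigma_{14}+\sigma_{25}-\sigma_{34}-\sigma_{35}.
$$

Then $G_{13}$ is locally identifiable at $M_0$ if and only if $\kappa\le1$.

Both cases occur on open sets of coefficients, for any orders in (1). If all noise filters are near $1$, then $\kappa=0$. If instead $H_{14}$ and $H_{25}$ are near $z^{-1}$, then $\kappa=2$. In the second case the shared sources reach $w_3$ before they reach $w_1$ and $w_2$, which allows them to imitate causal modules.

## VII. Actuator allocation for essential identifiability

The synthesis methods of [1], [5] excite a disconnecting set. In the mirrored graph, the same reasoning accounts for the excitation that the sensors already provide, and it gives the exact minimum. Let $\mathcal Q$ consist of $w_i$ and its out-neighbors.

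**Theorem 4.** Under the assumptions of Corollary 1, keep the sensors and the existing excitation signals fixed. The minimum number of excitation signals that must be added to make $G_{ji}$ generically essentially identifiable is

$$
b_{\hat{\mathcal X}\cup\mathcal Q\to\mathcal N_j}-b_{\hat{\mathcal X}\to\mathcal N_j}. \tag{4}
$$

It is attained by going through $\mathcal Q$ once and exciting a signal whenever this increases the number of vertex disjoint paths from the sources to $\mathcal N_j$.

In Example 2 with $\mathcal C=\{w_1,w_2\}$, formula (4) gives $3-2=1$. The sensor at $w_4$ therefore replaces exactly one actuator.

## VIII. Conclusion

Up to finitely many parameters, noise in a partially measured network acts as one excitation signal per sensor, injected through a known mirror image of the network. For almost all models of any network, this description is exact for the linearized problem and sufficient for essential identifiability. Under the assumptions of Corollary 1 it gives a necessary and sufficient path condition and an optimal actuator allocation.

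The positive results are local. For general measurement patterns, we have not proved that failure of the mirror test produces exactly equivalent models of unbounded order. Theorem 2 proves this when (3) fails and the output has a private noise source.

## Appendix

### Two auxiliary lemmas

Let $\mathcal A$ be the ring generated over $\mathbb R(z)$ by $x$, $y$, $\det(I-G(z,x))^{-1}$ and $\det(I-G(1/z,y))^{-1}$. It contains the entries of $\hat T$ and $J$. For any model $M$, the substitution

$$
\pi\mapsto\pi[M]=\pi\big(z,x_M(z),x_M(1/z)\big)
$$

is a ring homomorphism from $\mathcal A$ to $\mathbb R(z)$, by Assumption 1. An identity in $\mathcal A$ therefore holds at every model, generic or not.

**Lemma 2.** If $\pi\in\mathcal A$ is nonzero, then generically $\pi[M_0]\neq0$.

*Proof.* After multiplication by a unit of $\mathcal A$, we may assume that $\pi$ is a real polynomial in $(z,x,y)$. Choose a real $z_0>1$ with $\pi(z_0,\cdot,\cdot)\ne0$. The value $\pi[M_0](z_0)$ is a rational function of the coefficients in (1). Set all denominators equal to $1$ and vary only $\beta_0,\beta_1$ in each entry. Then $(x_{M_0}(z_0),x_{M_0}(1/z_0))$ takes every value in $\mathbb R^{2m}$. The rational function is thus nonzero, and its zeros and poles have measure zero. ∎

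**Lemma 3.** Let $f$ be real rational, with $|f-1|\le\eta\le\frac12$ on an annulus $\rho_1\le|z|\le1/\rho_1$, where $0<\rho_1<1$. Then $f=h_1h_2^*$ for proper and stable real rational functions $h_1,h_2$. For each $\rho>\rho_1$ they satisfy $h_1,h_2=1+O(\eta)$, uniformly on $|z|\ge\rho$. If $f=f^*$, then $h_1=h_2$.

*Proof.* Expand $\log f=\sum_l\gamma_lz^l$ on the annulus. The coefficients are real and satisfy $|\gamma_l|\le2\eta\rho_1^{|l|}$. Put

$$
h_1=\exp\Big(\tfrac{\gamma_0}2+\sum_{l>0}\gamma_{-l}z^{-l}\Big),\qquad h_2=\exp\Big(\tfrac{\gamma_0}2+\sum_{l>0}\gamma_{l}z^{-l}\Big).
$$

Only rationality remains to be shown. The function $h_1$ is analytic on $|z|>\rho_1$, including infinity, and $f/h_2^*$ continues it meromorphically to $|z|<1/\rho_1$. Hence it is rational, and so is $h_2$. ∎

Under Assumption 2, Lemma 1 applies to all submatrices of $\hat T$ used below. The only fixed weights are those of the edges leaving the $r_k$, and changing them merely rescales columns.

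### Proof of Theorem 1

*The linearized problem.* A perturbation $\delta x$ induces stable proper variations $\delta P$ and $\delta F$. With $\Omega=\delta F\,F^*$, we have

$$
\delta\Phi=\Omega+\Omega^*,\qquad J[M_0]\,\delta x=\operatorname{vec}[\delta P\ \ \Omega]. \tag{5}
$$

Suppose that the test fails. Then there is a vector $\eta$ over $\mathcal A$ with $J\eta=0$ and $\eta_{ji}\ne0$. By Lemma 2, generically $\eta_{ji}[M_0]\ne0$. Multiply $\eta[M_0]$ by a nonzero rational scalar so that it becomes a polynomial in $z^{-1}$ without constant term. By (5), its products with $1,z^{-1},z^{-2},\dots$ all give $\delta P=0$ and $\Omega=0$. Hence $\nu=\infty$.

Suppose that the test is passed. Then $\pi\,\partial x_{ji}/\partial x=\lambda J$ for some nonzero $\pi\in\mathcal A$ and some row $\lambda$ over $\mathcal A$. Generically $\pi[M_0]\ne0$. If $\delta P=0$, then (5) shows that $\delta G_{ji}$ is a fixed linear function of $\Omega$.

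If also $\delta\Phi=0$, then $\Omega=-\Omega^*=-F\,\delta F^*$. Take a stable realization $(A_F,B_F,C_F,D_F)$ of $F$ of order $n$, and write $\delta F=\sum_{l\ge0}\delta F_lz^{-l}$. For $k\ge1$, the coefficient of $z^{-k}$ in the expansion of $\Omega$ on the unit circle is

$$
-C_FA_F^{k-1}X,\qquad X=\sum_{l\ge0}A_F^lB_F\,\delta F_l^\top\in\mathbb R^{n\times c}.
$$

Since $\Omega=-\Omega^*$, it is determined by $X$ and by its skew-symmetric constant coefficient. Thus $\nu\le nc+c(c-1)/2$.

*Essential identifiability.* In characteristic zero, the transcendence degree of a family of rational functions equals the rank of its Jacobian [21, Ch. VIII]. The mirror test therefore says that $x_{ji}$ is algebraic over $\mathbb R(z,y)(\Psi)$. Clearing denominators gives real polynomials $a_0,\dots,a_s$, with $s\geq1$, such that

$$
\sum_{k=0}^sa_k(z,\Psi,y)\,x_{ji}^k=0,\qquad a_s(z,\Psi,y)\ne0\quad\text{in }\mathcal A. \tag{6}
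$$

By Lemma 2, generically the leading coefficient remains nonzero at $M_0$. Fix such an $M_0$ and an admissible $\rho$, and write $\Psi_0=\Psi[M_0]$.

Choose a nonzero polynomial $\chi(z)$ such that every $\chi(z)a_k(z,\Psi_0(z),y)$ is a polynomial in $(z,y)$. For a model $M$ near $M_0$, put

$$
A_k^M(z)=\chi(z)\,a_k\big(z,\Psi_0(z),x_M(1/z)\big).
$$

These functions are analytic on the disc $|z|\le1/\rho$. On this disc they converge uniformly to $A_k^{M_0}$ as $\|M-M_0\|_\rho\to0$.

If $M$ is equivalent to $M_0$, then $\Psi[M]=\Psi_0$, so its module satisfies $\sum_kA_k^MG_{ji}^k=0$ by (6). The function $h=A_s^MG_{ji}$ then satisfies the monic equation

$$
h^s+\sum_{k<s}A_k^M(A_s^M)^{s-1-k}h^k=0 .
$$

At a pole of $h$ in the disc, the first term would have a pole of higher order than all the others. So $h$ has no pole there, and the poles of $G_{ji}$ in the disc are zeros of $A_s^M$, counted with multiplicity.

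Choose $\tau\in(1,1/\rho)$ such that $A_s^{M_0}$ has no zero on $|z|=\tau$, and let $N$ be its number of zeros in $|z|<\tau$. By Rouché's theorem, $A_s^M$ also has $N$ zeros there when $M$ is close to $M_0$. Since $G_{ji}$ is proper and stable, all its poles lie in $|z|<1$. Hence $\deg G_{ji}\le N$. ∎

### Proof of Theorem 2

Since (3) fails, Lemma 1 shows that row $w_i$ of $\hat T_{\mathcal N_j\hat{\mathcal X}}$ is a linear combination of the other rows. So there is a row $u$ over $\mathcal A$ with $u\hat T_{\mathcal N_j\hat{\mathcal X}}=0$ and $u_i\ne0$. Let $e_p$ be private to $w_j$. Generically $u_i[M_0]\neq0$ and $H_{jp}\ne0$.

Evaluate at $M_0$, and split $u$ into its internal part $u_G$ and its noise part $u_H$, both padded with zeros. The relation reads

$$
u_GTR=0,\qquad \xi F^*=0,\qquad\text{where }\ \xi=u_GTH+u_H. \tag{7}
$$

Multiply $u$ by a nonzero rational scalar so that $u$, $\mu=(u_H)_p/H_{jp}$ and $\zeta=\xi/H_{jp}$ are polynomials in $z^{-1}$ without constant term. Put $g=u_i$. Given $f$, replace $u$ by $fu$, which preserves these properties and (7).

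Define

$$
G'=G+\epsilon\mathbf 1_ju_G,\qquad H''=H+\epsilon\mathbf 1_ju_H .
$$

For small $\epsilon$, the matrix $T'=(I-G')^{-1}$ is proper and stable, and $T'=T+\epsilon T'\mathbf 1_ju_GT$. With $t=CT'\mathbf 1_j$, it follows that

$$
CT'R=P,\qquad CT'H''=F+\epsilon t\xi .
$$

By (7), the spectrum of $(G',H'')$ equals $\Phi+\epsilon^2(\xi\xi^*)\,tt^*$.

The excess term can be removed through the private source. Its filter is $H''_{jp}=H_{jp}(1+\epsilon\mu)$, and it contributes $H''_{jp}H''^*_{jp}\,tt^*$ to the spectrum. The Laurent polynomial

$$
(1+\epsilon\mu)(1+\epsilon\mu)^*-\epsilon^2\zeta\zeta^*
$$

tends to $1$ on every annulus as $\epsilon\to0$. By Lemma 3 it equals $hh^*$, where $h\to1$ uniformly on $|z|\ge\rho$ for every $\rho>0$. Replacing $H''_{jp}$ by $H_{jp}h$ lowers the spectrum by exactly $\epsilon^2(\xi\xi^*)\,tt^*$.

The resulting model $M_\epsilon$ is equivalent to $M_0$, converges to it, and has the module $G_{ji}+\epsilon fg$. For $f=z^{-k}$ with $k>\deg G_{ji}$ and $\epsilon\neq0$, this module has a pole of order at least $k$ at the origin. ∎

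### Proof of Theorem 3

Let $S_v$ denote row $v$ of $\hat T$, restricted to the columns $\bar{\mathcal X}$. Choose $\mathcal D\subseteq\bar{\mathcal C}$ such that the rows $S_{\mathcal D}$ form a basis for the rows $S_{\bar{\mathcal C}}$. By Lemma 1 and the two conditions, their span contains $S_v$ for all $v\in\mathcal N_j\setminus\{w_i\}$, and it does not contain $S_i$.

Row $w_j$ of $\hat T=I+\hat A\hat T$ gives

$$
S_j-\bar R=x_{ji}S_i+\sum_{v\in\mathcal N_j\setminus\{w_i\}}\hat A_{jv}S_v ,
$$

where $\bar R$ is a constant row that records the direct excitation of $w_j$. Keep $|\mathcal D|+1$ columns on which $S_i$ and $S_{\mathcal D}$ are independent. Then, in $\mathcal A$,

$$
x_{ji}\,d=a,\qquad d=\det\begin{bmatrix}S_i\\S_{\mathcal D}\end{bmatrix}\ne0,\qquad a=\det\begin{bmatrix}S_j-\bar R\\S_{\mathcal D}\end{bmatrix}. \tag{8}
$$

Generically $d[M_0]\ne0$. Let a subscript $0$ refer to $M_0$, and fix an admissible $\rho$. If $M$ is equivalent to $M_0$, then by (2) both $d[M]$ and $a[M]$ are linear combinations, with constant coefficients, of minors of

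$$
\Sigma_M=\begin{bmatrix}P_0&\Phi_0\\0&F^*\end{bmatrix}.
$$

Here the empty minor equals $1$. At the true model,

$$
\Sigma_{M_0}=\begin{bmatrix}P_0&F_0\\0&I\end{bmatrix}\begin{bmatrix}I&0\\0&F_0^*\end{bmatrix}. \tag{9}
$$

Let $\chi$ be the pole polynomial of $[P_0\ \ F_0]$. It has degree $n$ and is the least common denominator of all minors of this matrix [22]. By (9) and the Cauchy–Binet formula, $\chi$ times any minor of $\Sigma_{M_0}$ has the form

$$
\frac{\text{polynomial of degree at most }2n}{z^n\chi(1/z)} .
$$

The denominator has no zero in the disc $|z|\le1/\rho$. In particular, $\chi\,d[M_0]$ has at most $2n$ zeros in this disc.

Now expand a minor of $\Sigma_M$ along its rows in the upper block. This gives a sum of minors of $\Sigma_{M_0}$ multiplied by minors of $F^*$. The latter are analytic on the disc and converge uniformly as $\|M-M_0\|_\rho\to0$. Hence $\chi\,a[M]$ and $\chi\,d[M]$ are analytic on the disc, and $\chi\,d[M]\to\chi\,d[M_0]$ uniformly.

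Choose $\tau\in(1,1/\rho)$ such that $\chi\,d[M_0]$ has no zero on $|z|=\tau$. By Rouché's theorem, $\chi\,d[M]$ has at most $2n$ zeros in $|z|<\tau$ when $M$ is close to $M_0$. By (8), $G_{ji}$ has at most $2n$ poles there, and it has no others. ∎

### Proof of Proposition 1

Let $\phi=HH^*$ at $M_0$. For another model $(G',H')$, put $\Delta_a=G'_{a3}-G_{a3}$ for $a=1,2$, and

$$
U=(I-G')T=I-(\Delta_1\mathbf 1_1+\Delta_2\mathbf 1_2)\mathbf 1_3^\top .
$$

The two models are equivalent if and only if $H'H'^*=U\phi U^*$. Since $w_1$ and $w_2$ share no source, the $(1,2)$ entry of this equation is

$$
\phi_{32}\Delta_1+\phi_{13}\Delta_2^*=\phi_{33}\Delta_1\Delta_2^*. \tag{10}
$$

Here $\phi_{13}=H_{14}H_{34}^*$ and $\phi_{32}=H_{35}H_{25}^*$. On the unit circle $H_{ab}$ has winding number $-\sigma_{ab}$, so $\phi_{13}/\phi_{32}$ has winding number $-\kappa$. Grouping its zeros and poles inside and outside the circle gives

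$$
\phi_{13}/\phi_{32}=z^{-\kappa}\mu_1/\mu_2^*,
$$

where $\mu_1$, $\mu_2$ and their inverses are real rational, proper and stable.

*Case $\kappa\le1$.* Dividing (10) by $\phi_{32}\mu_1$ gives

$$
\frac{\Delta_1}{\mu_1}+z^{-\kappa}\Big(\frac{\Delta_2}{\mu_2}\Big)^*=\frac{\phi_{33}}{\phi_{32}\mu_1}\,\Delta_1\Delta_2^* .
$$

The first term on the left contains only negative powers of $z$, and the second only nonnegative powers. They are orthogonal in $L_2$ of the unit circle. Therefore

$$
\|\Delta_1\|_2+\|\Delta_2\|_2\le K\|\Delta_1\|_\infty\|\Delta_2\|_2,
$$

where $K$ depends only on $M_0$. If $\|\Delta_1\|_\infty<1/K$, then $\Delta_1=\Delta_2=0$.

*Case $\kappa\ge2$.* The functions $\delta_1=z^{-1}\mu_1$ and $\delta_2=-z^{1-\kappa}\mu_2$ are strictly proper and stable, and $\phi_{32}\delta_1+\phi_{13}\delta_2^*=0$. The function $\phi_{33}\delta_2^*/\phi_{32}$ has no pole on the unit circle. By partial fractions it equals $f_2^*-f_1$ for some proper and stable $f_1,f_2$. Put

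$$
\Delta_a=\frac{\epsilon\delta_a}{1+\epsilon f_a},\qquad a=1,2 .
$$

After multiplication by $(1+\epsilon f_1)(1+\epsilon f_2^*)$, equation (10) becomes

$$
\epsilon^2\phi_{32}\delta_1(f_2^*-f_1)=\epsilon^2\phi_{33}\delta_1\delta_2^*,
$$

which holds by construction.

It remains to realize $\phi'=U\phi U^*$ with the prescribed noise sources. On a fixed thin annulus around the unit circle, $\phi'_{13}/\phi_{13}\to1$ as $\epsilon\to0$. Factor this ratio as $h_1h_2^*$ by Lemma 3, and set $H'_{14}=H_{14}h_1$ and $H'_{34}=H_{34}h_2$. Define $H'_{25}$ and $H'_{35}$ from $\phi'_{23}/\phi_{23}$ in the same way. For $a=1,2,3$, the function

$$
\big(\phi'_{aa}-H'_{a4}H'^*_{a4}-H'_{a5}H'^*_{a5}\big)\big/\big(H_{aa}H_{aa}^*\big)
$$

is invariant under $*$ and tends to $1$ on a slightly thinner annulus. Factor it as $hh^*$ and set $H'_{aa}=H_{aa}h$.

Then $H'H'^*=\phi'$, so the new model is equivalent to $M_0$. It converges to $M_0$ for every $\rho$ sufficiently close to $1$, and $\Delta_1\ne0$ for $\epsilon\neq0$. ∎

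### Proof of Theorem 4

We first show that, for any allocation, (3) is equivalent to

$$
b_{\hat{\mathcal X}\cup\mathcal Q\to\mathcal N_j}=b_{\hat{\mathcal X}\to\mathcal N_j}. \tag{11}
$$

Write $b$ for the right-hand side.

Suppose that (3) holds. Let $\mathcal D$ be a set of size $b-1$ that disconnects $\hat{\mathcal X}$ from $\mathcal N_j\setminus\{w_i\}$. It is too small to disconnect $\hat{\mathcal X}$ from $\mathcal N_j$, so some path from $\hat{\mathcal X}$ to $w_i$ avoids it. Every path from $\mathcal Q$ to $\mathcal N_j\setminus\{w_i\}$ must then meet $\mathcal D$, since otherwise concatenation would give a walk from $\hat{\mathcal X}$ to $\mathcal N_j\setminus\{w_i\}$ that avoids $\mathcal D$. Hence $\mathcal D\cup\{w_i\}$ disconnects $\hat{\mathcal X}\cup\mathcal Q$ from $\mathcal N_j$, which gives (11).

Conversely, suppose that (11) holds. Let $\mathcal D'$ be a set of size $b$ that disconnects $\hat{\mathcal X}\cup\mathcal Q$ from $\mathcal N_j$. It contains $w_i$, because $w_i\in\mathcal Q\cap\mathcal N_j$. A path from $\hat{\mathcal X}$ to $\mathcal N_j\setminus\{w_i\}$ that avoids $\mathcal D'\setminus\{w_i\}$ would have to pass through $w_i$. Its part after $w_i$ would start in $\mathcal Q$ and avoid $\mathcal D'$, which is impossible. Thus $b_{\hat{\mathcal X}\to\mathcal N_j\setminus\{w_i\}}\le b-1$, which gives (3).

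By Corollary 1 and Lemma 1, an allocation therefore succeeds exactly when the columns of $\hat T_{\mathcal N_j\hat{\mathcal X}}$ span those of $\hat T_{\mathcal N_j\mathcal Q}$. Exciting $w_l$ appends the single column $\hat T_{\mathcal N_j l}$ and raises the rank by at most one. So the number of added signals is at least (4). The stated procedure completes a basis with columns from $\mathcal Q$, and it uses exactly this number. ∎
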